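# The Memory Cost of Forecasting Total-Variation-bounded Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a forecaster must remember to predict a noisy sequence of length $n$ with total variation at most $C$. The forecaster may read the time, but carries only one of $K$ states between rounds. We determine the minimax cumulative square error, up to powers of $\log n$, for every $K$ and $C$ and every signal range at least as large as the noise level. When the variation, range and noise level are of order one, it is
$$\tilde\Theta\big(nK^{-2}+n^{7/13}K^{-4/13}+n^{1/3}\big).$$
The optimal $n^{1/3}$ rate therefore takes $\frac23\log_2 n$ bits to leading order, twice what is needed to write down the forecast. Slightly more than $\frac14\log_2 n$ bits already beat every linear forecaster. Our policy lets different signal levels take turns using a counter, and periodically erases and relearns the low-order digits of its estimate. The lower bound adapts an argument from the maximum overhang problem. We also obtain the tradeoff for Sobolev and Hölder classes, and for forecasters without a clock.

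## 1 Introduction

Sequences of bounded total variation (TV) are a standard model for trends that mix slow drift with abrupt change. Baby and Wang (2019) showed that they can be forecast from noisy observations with cumulative square error $\tilde O(n^{1/3})$. They also showed that linear forecasters, including restarting online gradient descent (OGD), cannot improve on $\sqrt n$.

The two kinds of forecaster differ greatly in what they store. Given the time, restarting OGD needs only its last forecast. Their optimal policy, ARROWS, maintains Haar coefficients at every scale. The difference matters when many streams are monitored at once, since one clock serves all the streams but each needs its own memory. This raises the following question.

- How much must a forecaster remember to achieve the optimal rate, and what is the best rate with less?

### 1.1 Problem Setup

A *$K$-state forecaster* consists of an initial state $S_0$, maps $g_t:\{1,\dots,K\}\to\mathbb R$, and Markov kernels $P_t$. After it is chosen, an adversary fixes $\theta\in\mathbb R^n$. Each round $t=1,\dots,n$ has three steps.

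1. The forecaster predicts $x_t=g_t(S_{t-1})$.
2. It observes $y_t=\theta_t+Z_t$.
3. It draws $S_t\sim P_t(\cdot\mid S_{t-1},y_t)$ in $\{1,\dots,K\}$ and forgets everything else.

Its dynamic regret is $\mathbb E\sum_t(x_t-\theta_t)^2$. It is *clockless* if $g_t$ and $P_t$ do not depend on $t$.

### 1.2 Assumptions

- **(A1)** The $Z_t$ are independent, centered and $\sigma$-subgaussian.
- **(A2)** $\|\theta\|_\infty\le B$, where $B\ge\sigma$.
- **(A3)** $\|D\theta\|_1\le C$, where $D$ is the difference operator and $0\le C\le nB$.
- **(A4)** The parameters $n,\sigma,B,C$ are known.

We write $R_K$ for the minimax regret of $K$-state forecasters under these assumptions. Assumption (A2) is the bounded-domain setting of Baby and Wang. It gives the forecaster a natural resolution,
$$\Delta=B/K.$$
Unlike ARROWS, our policy is tuned using $C$. Throughout, $\tilde O$ and $\tilde\Theta$ hide only universal constants and powers of $\log(2n)$.

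### 1.3 Our Results

- We determine $R_K$ in all five parameters $n,K,C,B,\sigma$. The lower bound holds for Gaussian noise.
- When $B=C=\sigma=1$, regret $O(n^{1/3})$ requires $\Omega(n^{2/3})$ states even with a clock. Conversely, $\tilde O(n^{2/3})$ states give regret $\tilde O(n^{1/3})$ even without one.
- The Sobolev and Hölder classes inside the TV class have the same memory cost. So tracking abrupt changes needs essentially no more memory than tracking slow drift.

| $B=\sigma=1$ | With a clock | Clockless |
|---|---|---|
| $C=1$ | $n/K^2+n^{7/13}K^{-4/13}+n^{1/3}$ | $n/K+n^{1/3}$ |
| $C=0$ | $n/K^2+(n/K)^{2/5}+1$ | $n/K+1$ |

*Table 1: Minimax regret with $K$ states, up to logarithms.*

## 2 Related Work

**Forecasting and dynamic regret.** The result of Baby and Wang (2019) has been extended to higher-order variation (Baby and Wang, 2020) and to adversarial curved losses (Baby and Wang, 2021; Wang et al., 2026). It can also be obtained by aggregating $O(\log n)$ running averages (Baby, Zhao and Wang, 2021), which takes $O(\log^2n)$ bits. To our knowledge, no tight tradeoff between memory and regret was known for the TV class.

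**Finite-memory inference.** Berg, Ordentlich and Shayevitz (2024) survey this area. Leighton and Rivest (1986) showed that the best limiting square error of a clockless $K$-state estimator of a Bernoulli mean is $\Theta(1/K)$. Our clockless lower bound is a short consequence of their theorem. Meron and Feder (2004) and Dar and Feder (2014) study finite-state prediction against a constant comparator.

A clock makes small machines much stronger (Cover, 1969), so the Leighton–Rivest bound does not apply to our main model. Wu, Wang and Deng (2026) give matching bounds for estimating a fixed Gaussian mean with $K$ states. In our problem the mean moves and every intermediate estimate is charged.

**Sources of our techniques.** Braverman, Garg and Zamir (2021) showed that $n^{-1/3}$ is the threshold bias for testing a coin with very few states and a clock. Lemma 10 is a Gaussian bound of this type in which rarely visited states are discounted. Its proof recasts the comparison of spread and second moment in Paterson, Peres, Thorup, Winkler and Zwick (2009, Lemmas 5.2 and 5.10).

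The policy uses the digit-by-digit reconstruction of Kitaev (1995), a cumulative-sum alarm in the manner of Page (1954), and adaptive restarts as in ARROWS. Using a clock to test candidate means in turn also appears in arXiv:2612.32352 (Lemma C.4). Our clockless timer is an approximate counter in the spirit of Morris (1978).

## 3 Main results

### 3.1 The tradeoff between memory and regret

Define
$$\Phi=B^2+n\Delta^2+\sigma^{8/5}(n\Delta)^{2/5}+\sigma^{16/13}n^{7/13}C^{6/13}\Delta^{4/13}+\sigma^{4/3}n^{1/3}C^{2/3}.$$

**Theorem 1.** *Under (A1)–(A4), for all $n,K\ge1$,*
$$R_K=\tilde\Theta(\Phi+BC).$$
*The lower bound holds even if the noise is known to be $\mathcal N(0,\sigma^2)$.*

The term $n\Delta^2$ is the cost of rounding the forecast. The next two terms are the costs of learning the initial level and of following its changes with limited memory. The remaining terms are present even with unlimited memory. For $B=C=\sigma=1$, the term $n^{7/13}K^{-4/13}$ dominates when $n^{3/11}\le K\le n^{2/3}$.

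The proof is in Appendix C. By rescaling, **we take $\sigma=1$ from now on.**

### 3.2 Policy

We first explain the design informally. Measuring a mean to accuracy $\varepsilon$ takes $\varepsilon^{-2}$ rounds and a counter with about $1/\varepsilon$ values. Attaching such a counter to every possible forecast would take $B/\varepsilon^2$ states. We economize in two ways.

First, we divide $[-B,B]$ into cells of width $\delta\ge\varepsilon$. During a measurement the policy remembers only its cell, and relearns its position inside the cell from sums stored modulo small numbers. This takes about $1/\varepsilon$ states per cell, but raises the error to $\delta$. Second, the clock permits only a fraction $\varepsilon^2/\delta^2$ of the cells to measure at any time. The average square error then stays at $\varepsilon^2$.

The number of states is about $B\varepsilon/\delta^3$, so $\delta^3=\varepsilon\Delta$. Each cell is refreshed every $\Delta^{2/3}\varepsilon^{-10/3}$ rounds. The signal can move by $\varepsilon$ every $n\varepsilon/C$ rounds, and equating these two times gives the exponent $7/13$.

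We call the policy CARP (Clocked Averaging with Restarts and Phase estimation). Its parameters are powers of two $M\ge1$ and $r=2^\kappa\ge1$ with $rM\le n$. We use the following notation.

- $G=r^2$ and $L=\lceil4\sqrt{\log(2n)}\rceil$.
- $\langle v\rangle=\lfloor v+U\rfloor$ is unbiased rounding, with a fresh uniform $U\in[0,1)$.
- The policy holds a *level* $m\in\{1,2,4,\dots,M\}$ and a *center* $c\in\Gamma_m=m^{-1}\mathbb Z\cap[-B,B]$. The map $\Pi_m$ returns a nearest point of $\Gamma_m$.
- An *$\ell$-block* is a set of rounds $\{j\ell+1,\dots,(j+1)\ell\}$. It is a *slot* of $(m,c)$ if $\ell\le2r^2M^2$ is a power of two and $j\equiv mc\pmod G$.
- A round is *active* if it lies in a slot of the current pair $(m,c)$. Slots are nested or disjoint, and the maximal ones are called *sessions*.
- A *stay* runs from just after one restart or promotion through the next one, or through round $n$.

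> **CARP.** Start with $m=1$, $c=0$ and counter $s=0$. In round $t$:
>
> 1. Predict $c+u$ if $m=M$ and $t$ is inactive. Otherwise predict $c$. Clip the prediction to $[-B,B]$.
> 2. Set $e_t=\langle y_t-c\rangle$ and add $e_t$ to $s$.
> 3. **Restart.** If $t=1$ or $|s|>5Lm$, set $(m,c)\leftarrow(1,\Pi_1(c+e_t))$.
> 4. **Promotion.** Otherwise, if $m<M$ and $t$ ends a slot of length $m^2$ contained in the current stay, set $(m,c)\leftarrow(2m,\Pi_{2m}(c+s/m^2))$.
> 5. After a restart or promotion, set $s=u=p=0$ and end the round.
> 6. If $m=M$, update the phase routine below.
> 7. If $t$ is inactive or $m^2$ divides $t$, set $s=0$.

**The phase routine.** Put
$$\omega_k=\frac{128L}{2^kM},\qquad \ell_k=2\cdot4^kM^2.$$
The correction $u$ is a multiple of $\omega_{\kappa+1}$. It is normally stored modulo $\omega_0$, and step 1 uses its representative in $(-\omega_0/2,\omega_0/2]$.

For a session of length at least $\ell_0$, let $k$ be the largest index such that $\ell_k$ is at most that length. The session ends with consecutive *stages* $k,k-1,\dots,0$, where stage $j$ consists of $4^j$ blocks of length $M^2$. For each $j\le k$, stages $j,\dots,0$ fit within the last $\ell_j$ rounds of the session. Stage $j$ works as follows.

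- At its start, reduce $u$ modulo $\omega_{j+1}$ and set $p=0$.
- At the end of each of its blocks, add $\langle s/M\rangle$ to $p$ modulo $128L2^j$.
- At its end, $\beta=p/(4^jM)$ is defined modulo $\omega_j$. Replace $u$ by whichever of its two lifts modulo $\omega_j$ is closer to $\beta$.

If the policy reaches level $M$ during a session, it simply joins this schedule.

### 3.3 Dynamic Regret of CARP

**Theorem 2.** *Under (A1) and (A2), CARP uses $O\big(B(rM+M^2/r)\log^2(2n)\big)$ states and has regret*
$$\tilde O\Big(\frac n{(rM)^2}+r^2+r^3M\|D\theta\|_1\Big)+O\big(B^2+\|D\theta\|_2^2\big).$$

*Proof sketch.* Few centers are active at any time, which limits the states spent on $s$. In the phase routine, the range of $p$ halves whenever the range of $u$ doubles. Each restart certifies variation at least $L/M$. Slots of every dyadic length recur regularly, so large changes are corrected sooner than small ones. Appendix A gives the full proof.

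### 3.4 A lower bound on the minimax regret

**Proposition 3.** *Let the noise be standard Gaussian, let $0<\varepsilon\le\frac12$, and put $\bar q=\min\{n\varepsilon^2,\,4n\varepsilon^3/C\}$, with $1/0=\infty$. Suppose that*
$$\bar q\le\tfrac14\qquad\text{or}\qquad\bar q\log(168\bar q)\le\tfrac1{440}(\Delta/\varepsilon^2)^{2/3}.\tag{1}$$
*Then every $K$-state forecaster has regret at least $n\varepsilon^2/128$ on some $\theta$ with $\|\theta\|_\infty\le B$ and $\|D\theta\|_\infty\le C/n$.*

The proof is in Appendix B. For a typical signal level, few states forecast a value near that level. An accurate forecaster can visit the other states only rarely. Together, these two restrictions limit how quickly it learns.

**Corollary 4.** *Let $B=C=1$. For every $A>0$ there is $c_A>0$ such that, for large $n$, $R_K\le An^{1/3}$ implies $K\ge c_An^{2/3}$.*

*Proof.* Take $\varepsilon^2=129An^{-2/3}$. The conclusion of Proposition 3 fails, so (1) fails. Since $\bar q\le4(129A)^{3/2}$, this bounds $\Delta/\varepsilon^2$ by a function of $A$. ∎

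### 3.5 Sobolev and Hölder classes

**Corollary 5.** *Let $C\le n$. Replace (A3) by either $\|D\theta\|_2\le C/\sqrt n$ or $\|D\theta\|_\infty\le C/n$. Then the minimax regret with $K$ states is $\tilde\Theta(\Phi)$. It is attained by the forecaster tuned for Theorem 1.*

This is proved with Theorem 1 in Appendix C. Restricting to linear forecasters separates the TV class from these smoother classes. Restricting memory does not.

### 3.6 Forecasting without a clock

**Proposition 6.** *Let $B=1$ and $n\ge3$. Under (A1)–(A4), the minimax regret of clockless $K$-state forecasters is $\tilde\Theta(1+n/K+n^{1/3}C^{2/3})$.*

The proof is in Appendix D. Its lower bound uses two-point noise. For $C=1$, the two models have the same threshold: regret $\tilde O(n^{1/3})$ takes $\frac23\log_2n\pm O(\log\log n)$ bits, whether or not the clock is free.

## 4 Concluding Discussion

We characterized, up to logarithms, the regret of forecasting TV-bounded sequences with any number of states. Below the threshold for the optimal rate, our policy deliberately gives up accuracy for short periods and uses the freed memory to measure.

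Three questions remain open: the exact logarithmic factors, adaptation to unknown $C$ along the whole tradeoff, and the corresponding exponents for higher-order variation.

## Appendix A. Proof of Theorem 2

Let $J=\log_2(4r^2M^2)=O(\log 2n)$ be the number of slot lengths. For each slot length $\ell$ and each pair $(m,c)$, the schedule has two properties:

- Any $(G+1)\ell$ consecutive rounds contain a slot of length $\ell$.
- At most $|I|/G+\ell$ rounds of an interval $I$ lie in slots of length $\ell$.

### A.1 Counting states

Fix a round and count the possible states at its end. Level $m$ has at most $3Bm$ centers, and the round is active for at most $J(3Bm/G+1)$ of them. Only these centers can have $s\ne0$, and $s$ takes at most $11Lm$ values.

For step 4, one bit records whether the stay contains the start of the current $m^2$-block. The current stage is determined by the time and the center. In stage $j$, the pair $(u,p)$ takes $2^{\kappa-j}\cdot128L2^j=128Lr$ values. Outside stages, $p$ is discarded and $u$ takes $2r$ values.

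The number of states is therefore at most
$$256Lr\sum_m\big[3Bm+11LmJ(3Bm/G+1)\big]=O\big(L^2JB(rM+M^2/r)\big).$$

### A.2 The good event

Let $\zeta_t=e_t-(\theta_t-c)$, where $c$ is the center used in round $t$. Given the past, $\zeta_t$ is centered and subgaussian with variance proxy $5/4$. Let $\zeta'_i$ be the rounding error of $\langle s/M\rangle$ in the $i$th $M^2$-block, or zero if no such rounding occurs. Given the past, it is centered with variance proxy $1/4$.

By the martingale Chernoff bound and a union bound, with probability at least $1-n^{-4}$,
$$\Big|\sum_{t\in I}\zeta_t\Big|\le L\sqrt{|I|}\quad\text{and}\quad\Big|\sum_{i\in I}\zeta'_i\Big|\le L\sqrt{|I|}\quad\text{for all index intervals }I.\tag{2}$$
Round 1 and the failure of (2) contribute $O(B^2)$ to the regret. We assume (2) from here on. We also ignore clipping, which can only reduce the error.

### A.3 Accuracy of the center

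Fix a stay $P$ with pair $(m,c)$, and write $b_t=\theta_t-c$. Let $Q$ be the slot, or the single round, from which $c$ was computed. It immediately precedes $P$. Let $V_P$ be the variation of $\theta$ on $Q\cup P$. Each round belongs to at most two sets $Q\cup P$, so $\sum_PV_P\le2\|D\theta\|_1$.

For $z\in[-B,B]$ we have $|\Pi_m(v)-z|\le|v-z|+1/m$. Together with (2), this gives
$$\Big|\frac1{|Q|}\sum_{t\in Q}b_t\Big|\le\frac{3L}m.\tag{3}$$

**Lemma 7.** *There are at most $J(1+2M\|D\theta\|_1/L)$ stays.*

*Proof.* If $V_P\le L/m$, then (3) gives $|b_t|\le4L/m$ on $P$. The counter is always a sum of $e_t$ over at most $m^2$ consecutive rounds of $P$. Hence $|s|\le4Lm+Lm$, and $P$ does not end in a restart.

Every restart after round 1 therefore ends a stay with $V_P>L/M$. At most $J$ stays occur between consecutive restarts. ∎

Call a round $t\in P$ *large* if $|b_t|\ge24L/m$, and *small* otherwise.

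**Lemma 8.** *The large rounds of $P$ have total square error*
$$O\Big(GLMJ\,V_P+\sum_{t\in P}(\theta_t-\theta_{t-1})^2\Big).$$

*Proof.* Since $|u|\le64L/M$, the error in a large round is at most $4|b_t|$. It suffices to bound the sum of $b_t^2$.

We first show that $|b_{t-1}|\le11Lm$ for every $t\in P$. There are three cases.

- If $t-1\in P$, that round caused no restart. So $|e_{t-1}|\le10Lm$, and (2) gives the claim.
- If round $t-1$ was a restart, then $|b_{t-1}|\le L+1$.
- If it was a promotion from $(m/2,c')$, the first argument gives $|\theta_{t-1}-c'|\le5Lm+L$. Since $c'\in\Gamma_m$, we also have $|c-c'|\le2|s|/(m/2)^2\le20L/m$. The claim follows because $m\ge2$.

Consequently, rounds with $|b_t|\ge24Lm$ satisfy $|b_t|\le2|\theta_t-\theta_{t-1}|$.

Every other large round has $2a\le|b_t|<4a$, where $a=12Lm/\ell$ for a power of two $\ell\in[2,m^2]$. Fix such an $\ell$. The counter is not reset in the interior of a slot of length $\ell$ contained in $P$. If $b_t\ge a$ throughout that slot, the counter rises by at least $12Lm-L\sqrt\ell>10Lm$, which forces a restart. So any interval of $P$ on which $b_t\ge a$ has at most $(G+1)\ell$ rounds.

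By (3), $b_t<a$ somewhere in $Q$. Each maximal such interval that reaches $2a$ therefore accounts for a separate upcrossing of $[a,2a]$. There are at most $V_P/a$ of them. Negative values are handled in the same way.

The rounds with $2a\le|b_t|<4a$ thus contribute at most
$$16a^2\cdot2(V_P/a)(G+1)\ell=O(GLmV_P).$$
Summing over the at most $J$ values of $\ell$ proves the lemma. ∎

A stay at level $m<M$ has at most $(G+1)m^2$ rounds, by step 4. Its small rounds therefore cost $O(GL^2)$. It remains to bound the cost of small rounds at level $M$.

### A.4 Accuracy of the correction

**Lemma 9.** *Let $P$ be a stay at level $M$ and let $0\le k\le\kappa$. Suppose that $|b_t-b^*|\le\omega_k/32$ on an interval $I\subseteq P$, for some number $b^*$. If $t\in I$ is small, inactive, and preceded by at least $(G+1)\ell_k$ rounds of $I$, then $|x_t-\theta_t|\le2\omega_k$.*

*Proof.* Write $\|v\|_j$ for the distance from $v$ to $\omega_j\mathbb Z$. Consider a completed stage $j\le k$ contained in $I$. Modulo $\omega_j$, its output $\beta$ is the average of $b$ over the stage plus two noise terms. By (2), these total at most
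$$\frac{L2^jM}{4^jM^2}+\frac{L2^j}{4^jM}=\frac{\omega_j}{64}.$$
Hence
$$\|\beta-b^*\|_j\le\omega_j/16.\tag{4}$$

Some slot of length $\ell_k$ lies in $I$ before $t$. The session containing it ends before $t$, because $t$ is inactive. The last $\ell_k$ rounds of that session lie in $I$ and include a stage $k$. So the last stage $k$ before $t$ lies in $I$. All stages between it and $t$ have index less than $k$.

Whatever the earlier value of $u$, this stage $k$ ends with $\|u-\beta\|_k\le\omega_k/4$. By (4), $u$ then has a real representative $\tilde u$ with $|\tilde u-b^*|\le5\omega_k/16$.

We claim that $u$ stays congruent to $\tilde u$, modulo its current modulus, until round $t$. Reductions preserve congruence. At the end of a later stage $j<k$,
$$\|\tilde u-\beta\|_j\le\frac{5\omega_j}{32}+\frac{\omega_j}{16}<\frac{\omega_j}4,$$
so the lift congruent to $\tilde u$ is chosen. This proves the claim, and in round $t$ we obtain $\|u-b_t\|_0\le11\omega_k/32$.

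Finally, $|u|\le\omega_0/2$ and $|b_t|\le\omega_0/4$. These imply $|u-b_t|\le3\|u-b_t\|_0\le2\omega_k$. ∎

For each $k$, greedily divide $P$ into at most $1+32V_P/\omega_k$ intervals satisfying the hypothesis of Lemma 9. The number of small inactive rounds with error above $2\omega_k$ is then at most
$$(1+32V_P/\omega_k)(G+1)\ell_k.$$
No small round has error above $2\omega_0$, and $\omega_k^2\ell_k=O(L^2)$. The small inactive rounds therefore cost at most
$$4\omega_\kappa^2|P|+\sum_{k=1}^\kappa16\omega_k^2\Big(1+\frac{32V_P}{\omega_k}\Big)(G+1)\ell_k=O\Big(\frac{L^2|P|}{(rM)^2}+GL^2J+GLrMV_P\Big).$$
There are at most $J|P|/G+4r^2M^2$ active rounds in $P$, and each small one costs at most $(24L/M)^2$.

### A.5 Summing over stays

Since $G=r^2$, the preceding bounds show that every stay costs at most
$$O(L^2J)\Big(\frac{|P|}{(rM)^2}+r^2+r^3MV_P\Big)+O\Big(\sum_{t\in P}(\theta_t-\theta_{t-1})^2\Big).$$
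Summing over stays and applying Lemma 7 proves Theorem 2. ∎

## Appendix B. Lower bound proof

### B.1 How quickly a finite-state machine can learn a sign

**Lemma 10.** *Let $H$ be a uniform sign independent of $S_0$. A $K$-state machine observes $y_t=\mu+H\varepsilon_t+Z_t$ for $t=1,\dots,T$. Here $\mu$ and $0\le\varepsilon_t\le\varepsilon\le1$ are fixed, and the noise is standard Gaussian. Mark any $N$ pairs $(t,i)$, and set*
$$F=\sum_{(t,i)\ \mathrm{unmarked}}\Pr(S_{t-1}=i).$$
*Then $X_t=\mathbb E[H\mid S_t]$ satisfies, for every $\lambda>0$,*
$$\max_{t\le T}\mathbb EX_t^2\le\sqrt{\tfrac43N\varepsilon^3\lambda^3}+2\varepsilon^2F+28\varepsilon^2Te^{-\lambda^2/4}.\tag{5}$$

*Proof.* For a centered variable $X\in[-1,1]$, define its potential $f_X(z)=\mathbb E|X-z|$ on $[-1,1]$. The potential is convex and $1$-Lipschitz, equals $1$ at both endpoints, and has integral $1+\mathbb EX^2$.

*Step 1: one observation.* Let $Y_t=\mathbb E[H\mid S_{t-1},y_t]$. Then $X_t=\mathbb E[Y_t\mid S_t]$, so Jensen's inequality gives $f_{X_t}\le f_{Y_t}$.

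Condition on $S_{t-1}=i$, and let $a$ be the resulting value of $X_{t-1}$. By Bayes' rule,
$$Y_t=\tanh\big(\operatorname{artanh}a+\varepsilon_t(y_t-\mu)\big).$$
Thus $\xi=Y_t-a$ is conditionally centered and $|\xi|\le\varepsilon|y_t-\mu|$. By symmetry, $|y_t-\mu|$ has the conditional law of $|W|$, where $W\sim\mathcal N(\varepsilon_t,1)$. A Gaussian integral gives
$$\mathbb E[W^2e^{W^2/4}]=\sqrt2\,e^{\varepsilon_t^2/2}(2+4\varepsilon_t^2)\le14.$$
With $w=\varepsilon\lambda$, it follows that, conditionally,
$$\mathbb E\xi^2\le2\varepsilon^2,\qquad\mathbb E[\xi^2;|\xi|>w]\le14\varepsilon^2e^{-\lambda^2/4}.\tag{6}$$

Define $\psi(z)=\mathbb E|a+\xi-z|-|a-z|$. It equals $2\mathbb E(a+\xi-z)_+$ for $z\ge a$, and $2\mathbb E(z-a-\xi)_+$ for $z\le a$. Therefore $\psi\ge0$ and
$$\int\psi=\mathbb E\xi^2,\qquad\int_{|z-a|>w}\psi=\mathbb E(|\xi|-w)_+^2,\qquad\sup_{|z-a|\ge w}\psi\le2\mathbb E(|\xi|-w)_+.\tag{7}$$

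*Step 2: an increasing envelope.* Number the pairs $(t,i)$ lexicographically by $k=1,2,\dots$, omitting those of probability zero. For the $k$th pair, put $\pi_k=\Pr(S_{t-1}=i)$ and take $a_k,\xi_k,\psi_k$ from Step 1.

Let $f_k$ be the potential of the variable that equals $Y_t$ when $S_{t-1}\le i$, and equals $X_{t-1}$ otherwise. Let $f_0(z)=|z|$. Step 1 gives $f_k\le f_{k-1}+\pi_k\psi_k$.

Set $v_k=\max(f_0,\dots,f_k)$ and $h_k=v_k-v_{k-1}$. Each $v_k$ is convex and $1$-Lipschitz, and
$$0\le h_k\le\pi_k\psi_k,\qquad h_k(\pm1)=0,\qquad\max_t\mathbb EX_t^2\le\sum_k\int h_k.$$
Integration by parts gives
$$\int(v_{k-1}')^2-\int(v_k')^2=\int(h_k')^2+2\int h_k\,dv_k'\ge\int(h_k')^2,$$
since $dv_k'$ is a nonnegative measure. Summing over $k$, we obtain
$$\sum_k\|h_k'\|_2^2\le2.\tag{8}$$

*Step 3: the area added by each pair.* By (6) and (7), the unmarked pairs contribute at most $2\varepsilon^2F$ to $\sum_k\int h_k$.

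For a marked pair, extend $h_k$ by zero and put $\eta=2\pi_k\mathbb E(|\xi_k|-w)_+$. By (7), the function $(h_k-\eta)_+$ vanishes outside $[a_k-w,a_k+w]$. Integrating by parts against $z-a_k$ and applying Cauchy–Schwarz gives
$$\int(h_k-\eta)_+\le\sqrt{2w^3/3}\,\|h_k'\|_2.$$
The rest of $\int h_k$ is at most
$$2w\eta+\pi_k\mathbb E(|\xi_k|-w)_+^2\le2\pi_k\mathbb E[\xi_k^2;|\xi_k|>w],$$
where we used $4w(x-w)\le x^2$.

Now sum over the marked pairs. By (8), their norms $\|h_k'\|_2$ total at most $\sqrt{2N}$. Combining this with (6) and $\sum_k\pi_k=T$ proves (5). ∎

### B.2 Proof of Proposition 3

**The prior.** If $\lceil2n\varepsilon/C\rceil\le n$, let $T$ be this integer and put $\varepsilon_t=(\varepsilon/T)\min\{t,T+1-t\}$. Otherwise put $T=n$ and $\varepsilon_t=\varepsilon$. In both cases
$$0\le\varepsilon_t\le\varepsilon,\qquad\sum_{t=1}^T\varepsilon_t^2\ge q/16,\qquad\text{where }q=\varepsilon^2T.$$
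Either $T=1$ and $q\le1/4$, or $q\le\bar q$. Thus (1) also holds with $q$ in place of $\bar q$.

Draw $\mu$ uniformly from $[-B/2,B/2]$. On each of the $\lfloor n/T\rfloor$ complete blocks of length $T$, let the signal be $\mu+H\varepsilon_t$, with an independent uniform sign $H$ for each block. On any remaining rounds let it be $\mu$. Every realization satisfies $\|\theta\|_\infty\le B$ and $\|D\theta\|_\infty\le C/n$.

**One block.** Fix a block and renumber its rounds $1,\dots,T$. Put $\delta=6\varepsilon\sqrt q$, and mark $(t,i)$ if $|g_t(i)-\mu|\le\delta$. The expected number of marked pairs is at most $2\delta KT/B$. So with probability at least $1/2$ over $\mu$,
$$N\le4\delta T/\Delta.$$
Condition on such a $\mu$. The state at the start of the block is independent of the block's sign, so Lemma 10 applies.

Suppose that the expected loss on the block is less than $q/32$. Round $t$ costs at least $\varepsilon_t^2(1-\mathbb EX_{t-1}^2)$, so
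$$\max_t\mathbb EX_t^2>1/2.\tag{9}$$
Applying (5) with no marked pairs and $\lambda\to\infty$ gives $\mathbb EX_t^2\le2q$. Hence $q>1/4$, and $q$ satisfies the second alternative in (1).

Since $(x_t-\mu)^2\le2(x_t-\theta_t)^2+2\varepsilon^2$, Markov's inequality gives $F\le3q/\delta^2$. Choose $\lambda^2=4\log(168q)$. The second and third terms of (5) are then each at most $1/6$. By (1), the square of the first term is at most
$$\frac{16\,\delta T\varepsilon^3\lambda^3}{3\Delta}=\frac{32\,\varepsilon^2(q\lambda^2)^{3/2}}\Delta\le\frac{32}{110^{3/2}}<\frac1{36}.$$
So (5) contradicts (9).

Averaging over $\mu$, each block costs at least $q/64$. The Bayes regret is therefore at least $\lfloor n/T\rfloor q/64\ge n\varepsilon^2/128$. ∎

## Appendix C. Proof of Theorem 1 and Corollary 5

The Hölder class is contained in the Sobolev class, which is contained in the TV class.

**Upper bounds.** On the TV class, $\|D\theta\|_2^2\le2BC$. On the Sobolev class with $C\le n$, we have $\|D\theta\|_2^2\le C^2/n\le n^{1/3}C^{2/3}$. It therefore suffices to obtain regret $\tilde O(\Phi)+O(\|D\theta\|_2^2)$ on the TV class.

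Put $K'=K/(c_0B\log^2(2n))$, where $c_0$ is twice the constant in the state bound of Theorem 2. First suppose that $K'\ge1$ and $C\le n$. Let $d$ be the largest power of two not exceeding
$$\min\Big\{K',\ n^{1/2},\ (n/C)^{1/3},\ (nK'^{2/3})^{3/10},\ (nK'^{2/3}/C)^{3/13}\Big\}.$$
This minimum is at least $1$. Let $r\ge1$ be the smallest power of two with $r^3\ge d^2/K'$. Then $r\le d$, and we set $M=d/r$.

Both $rM=d$ and $M^2/r=d^2/r^3$ are at most $K'$, so CARP uses at most $K$ states. The first term in its regret bound is
$$\tilde O\Big(\frac n{d^2}+(1+Cd)\big(1+d^{4/3}K'^{-2/3}\big)\Big).$$
By the choice of $d$, each of the four terms in the expanded product is at most $n/d^2$. Moreover,
$$\frac n{d^2}\le4\max\Big\{\frac n{K'^2},\ 1,\ n^{1/3}C^{2/3},\ (n/K')^{2/5},\ n^{7/13}C^{6/13}K'^{-4/13}\Big\}=\tilde O(\Phi).$$

Now suppose that $K'<1$ or $C>n$. Then $n=\tilde O(\Phi)$. Divide $[-B,B]$ into $K$ equal intervals and predict the midpoint nearest to $y_{t-1}$. This has regret $O(B^2+\|D\theta\|_2^2+n+n\Delta^2)$, as required.

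**Lower bounds.** We first work in the Hölder class with $C\le n$. A constant signal $\pm B$ with a random sign costs at least $B^2$ in round 1. A constant signal uniform on $[-B,B]$ is, with probability at least $1/2$, at distance at least $\Delta/2$ from all $K$ values of $g_t$. This gives regret at least $n\Delta^2/8$.

Suppose that $\Delta\le1$, and put $\Lambda=\log(42n)$. Apply Proposition 3 with each of
$$\varepsilon^3=\frac C{16n},\qquad\varepsilon^{10/3}=\frac{\Delta^{2/3}}{440n\Lambda},\qquad\varepsilon^{13/3}=\frac{C\Delta^{2/3}}{1760n\Lambda},$$
omitting choices that equal zero. Each choice has $\varepsilon\le1/2$, so $\log(168\bar q)\le\Lambda$, and each satisfies (1). The resulting lower bounds are constant multiples of
$$n^{1/3}C^{2/3},\qquad(n\Delta)^{2/5}\Lambda^{-3/5},\qquad n^{7/13}C^{6/13}\Delta^{4/13}\Lambda^{-6/13}.$$

For all parameter values, each of the last three terms of $\Phi$ is a weighted geometric mean of $n\Delta^2$, $n$, $C$ and $1$. Each is thus at most $\max\{n\Delta^2,n,C\}$. If $\Delta>1$ and $C\le n$, this maximum is $n\Delta^2$. This completes the proof of Corollary 5.

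For the TV class, let the first $\min\{n,1+\lfloor C/(2B)\rfloor\}$ values be independent uniform signs times $B$, and keep the signal constant afterwards. As in Baby and Wang (2019), each of these rounds costs at least $B^2$, so the regret is at least $BC/2$. This also covers the case $C>n$, where $\Phi=O(B^2+n\Delta^2+BC)$. ∎

## Appendix D. Proof of Proposition 6

**Upper bound.** Run CARP with $r=1$, so that every round is active and the prediction is always $c$. Omit the phase routine, and use a separate initial state to recognize round 1.

Replace the $m^2$-blocks by blocks measured with an internal timer, which is reset after every block and every restart. At the end of a block, promote if $m<M$, and otherwise reset $s$.

Let $\tau=\lceil c_1\log(2n)\rceil$ for a large constant $c_1$. If $m^2\le2\tau$, the timer counts $m^2$ rounds exactly. Otherwise it advances with probability $\tau/(0.99m^2)$ in each round, and ends the block after $\tau$ advances. The resulting forecaster is clockless and has $\tilde O(M^2)$ states.

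By Chernoff bounds, with probability at least $1-n^{-4}$, no block exceeds $m^2$ rounds and every completed block has at least $0.98m^2$ rounds. On this event and (2), Appendix A.3 applies with two changes.

- At a promotion from level $m$, the quantity $s/m^2$ differs from the block average of $b_t$ by at most
$$5Lm\Big(\frac1{0.98m^2}-\frac1{m^2}\Big)+\frac L{\sqrt{0.98}\,m}\le\frac{1.2L}m.$$
Projection adds at most $1/(2m)$. Since $L\ge4$, inequality (3) holds at level $2m$.
- In Lemma 8, any $2\ell$ consecutive rounds of a stay contain $\lceil0.98\ell\rceil$ consecutive rounds of one block. If $b_t\ge12Lm/\ell$ on these rounds, the counter rises by at least $11.76Lm-Lm>10Lm$. This again forces a restart.

Small rounds at level $M$ cost $O(L^2/M^2)$ each, and $\|D\theta\|_2^2\le2C$. The regret is therefore $\tilde O(n/M^2+1+MC)$.

Take the largest power of two $M\le\min\{n^{1/2},(n/C)^{1/3}\}$ that fits within $K$ states. This gives the stated bound. If even $M=1$ does not fit, then $K=\tilde O(1)$ and predicting zero suffices.

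**Lower bound.** Theorem 1 supplies the terms $1$ and $n^{1/3}C^{2/3}$. For the remaining term we use the theorem of Leighton and Rivest (1986). It states that every clockless, possibly randomized, $K$-state estimator of a Bernoulli parameter has long-run mean square error at least $c/K$ for some parameter value, where $c>0$ is universal.

Take a clockless forecaster with worst-case regret $R$, and clip its predictions to $[-1,1]$. Round 1 shows that $R\ge1$. Feed it independent observations in $\{-1,1\}$ with constant mean $\theta$. This noise is $1$-subgaussian.

Modify the forecaster to return to its initial state with probability $\eta=(\log n)/n$ after each round. It is still clockless and has $K$ states. In the long run, the number of observations since the last return equals $t-1$ with probability $\eta(1-\eta)^{t-1}$. For every $\theta$, its long-run mean square error is therefore at most
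$$\eta R+4(1-\eta)^n\le\eta R+4/n\le5\eta R.$$
The Leighton–Rivest theorem now gives $R=\Omega\big(n/(K\log n)\big)$. ∎
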